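# A Short Proof of the PAC Bound for Fair Multi-Task Federated Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations that cache virtual reality (VR) content can improve their decisions by learning from one another's requests. Tharakan and Fischione support such a scheme with a probably approximately correct (PAC) bound. As printed, that bound is false: its penalty undercounts the samples, and its estimator has two indices transposed. We correct both points and prove the resulting theorem with no further loss. The proof uses one scalar per base station and one induction based on Hoeffding's lemma. It needs no ghost sample, no separate symmetrization inequality and no McDiarmid inequality. Explicit examples show that both corrections are necessary, and that the corrected square-root term cannot be reduced by any constant factor.

## I. Introduction

Wireless VR leaves little time to fetch the tiles in a user's field of view, so base stations (BSs) try to cache them in advance. A single BS sees few requests, while its neighbors see requests from different distributions. The decentralized multi-task fair federated learning (DMTFL) scheme of Tharakan and Fischione [1] therefore trains one caching strategy per BS on a weighted combination of all the data. Its main theorem bounds the true loss by the weighted empirical loss, for every target mixture of BSs.

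Several earlier results have this form. Mohri, Sivek and Suresh [2] bound the loss of one shared model over a set of mixtures. Konstantinov and Lampert [3] treat one target and fixed source weights, using discrepancies and per-source Rademacher complexities. Both obtain a variance term of the type used below. The closest statement to that of [1] is Theorem 1 of Mahara et al. [4]. More recently, [5] gives PAC-Bayes bounds in a related graph-regularized setting.

The proofs in [1] and [2] adapt the textbook argument [6, Thm. 3.3], [7, Thm. 9.5]. They apply McDiarmid's inequality to a supremum involving all the data. They then bound its mean by duplicating the sample and exchanging points with their copies, and they finish with a cover of the mixtures.

Our proof first reduces the network to independent scalars, one per BS. A single induction then compares each scalar directly with its Rademacher complexity, so its mean is never estimated separately. The potential in this induction is an i.i.d. version of the conditional Rademacher relaxation that Rakhlin, Shamir and Sridharan [8] use in online learning. Iterating Hoeffding's lemma is the classical method of [9], [10], which also underlies McDiarmid's inequality. The single-BS estimate itself (Lemma 1) is known. Our contribution is the shorter route to the network bound, together with its correct statement.

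We do not prove the inequality exactly as printed in [1], since Section IV refutes it. Remark 1 lists the two changes.

## II. System Model and Problem Formulation

There are $B$ BSs. BS $i$ holds $m_i\ge1$ samples $z_{i,j}=(x_{i,j},y_{i,j})$ with distribution $\mathcal D_i$. The distributions may differ, and all samples are independent, as the proof in [1] also requires.

Each BS $b$ selects its own strategy $\phi_b$ from a set $\Phi$. The loss $\ell_\phi(z)=\ell(h_\phi(x),y)$ takes values in $[0,H]$. As usual, the suprema below are assumed measurable. Logarithms without a subscript are natural. Write

$$
\mathcal L_i(\phi)=\mathbb E_{z\sim\mathcal D_i}\,\ell_\phi(z),\qquad
\widehat{\mathcal L}_i(\phi)=\frac1{m_i}\sum_{j=1}^{m_i}\ell_\phi(z_{i,j}).
$$

The target mixture $\mathbf w$ lies in a nonempty subset $\Lambda$ of the probability simplex $\Delta_B$. BS $b$ gives weight $\alpha_{b,i}$ to the data of BS $i$, and each row of $\boldsymbol\alpha$ lies in $\Delta_B$. The true and estimated network losses are

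$$
\theta_{\mathbf w}=\sum_b w_b\mathcal L_b(\phi_b),\qquad
\widehat\theta_{\mathbf w,\boldsymbol\alpha}=\sum_{b,i}w_b\alpha_{b,i}\widehat{\mathcal L}_i(\phi_b). \tag{1}
$$

The total weight on the data of BS $i$, and the sum of the squared weights of all samples, are

$$
q_i=\sum_b w_b\alpha_{b,i},\qquad
V(\mathbf w,\boldsymbol\alpha)=\sum_i m_i\Big(\frac{q_i}{m_i}\Big)^2. \tag{2}
$$

The problem is to bound $\theta_{\mathbf w}-\widehat\theta_{\mathbf w,\boldsymbol\alpha}$ for all strategies and mixtures at once.

## III. PAC Bound for DMTFL

The bound involves three quantities from [1], [4].

**Definition 1** (Minimax weighted Rademacher complexity). With independent uniform signs $\sigma_{bi,j}$, independent of the data, let

$$
\mathcal R_{\mathbf w}(\Phi)=\mathbb E\sup_{\phi_1,\dots,\phi_B\in\Phi,\ \boldsymbol\alpha}\ \sum_{b,i}\frac{w_b\alpha_{b,i}}{m_i}\sum_{j=1}^{m_i}\sigma_{bi,j}\,\ell_{\phi_b}(z_{i,j}),
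$$

and let $\mathcal R_\Lambda(\Phi)=\sup_{\mathbf w\in\Lambda}\mathcal R_{\mathbf w}(\Phi)$. We also write

$$
r_i=\mathbb E\sup_{\phi\in\Phi}\frac1{m_i}\sum_{j=1}^{m_i}\sigma_j\,\ell_\phi(z_{i,j})
$$

for the ordinary Rademacher complexity at BS $i$.

**Definition 2** (Minimum $\epsilon$-cover). $\Lambda_\epsilon$ is a smallest set of centers $c$ whose balls $\{\mathbf w\in\Lambda:\|\mathbf w-c\|_1<\epsilon\}$ cover $\Lambda$.

**Definition 3** (Discrepancy). $v_{b,i}=\sup_{\phi\in\Phi}|\mathcal L_b(\phi)-\mathcal L_i(\phi)|$.

### A. Theoretical Guarantees

**Theorem 1** (PAC bound). *Fix $\boldsymbol\alpha$, $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\phi_1,\dots,\phi_B\in\Phi$ and all $\mathbf w\in\Lambda$,*

$$
\theta_{\mathbf w}\le\widehat\theta_{\mathbf w,\boldsymbol\alpha}+2\mathcal R_\Lambda(\Phi)+H\,\mathcal P(\mathbf w,\boldsymbol\alpha)+HB\epsilon, \tag{3}
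$$

*where*

$$
\mathcal P(\mathbf w,\boldsymbol\alpha)=\sqrt{\frac{V(\mathbf w,\boldsymbol\alpha)}2\log\frac{|\Lambda_\epsilon|}{\delta}}+\frac1H\sum_{b,i}w_b\alpha_{b,i}v_{b,i}.
$$

*Moreover, $\mathcal R_\Lambda(\Phi)$ can be lowered to $\rho=\sup_{\mathbf w\in\Lambda}\sum_i q_ir_i$, and $HB\epsilon$ to $H\min(B,2)\,\epsilon$.*

*Proof.* The proof is in Appendix A.

**Remark 1** (The two corrections).

(a) In place of $V$, the theorem in [1] has $\sum_{b,i}(w_b\alpha_{b,i}/m_b)^2$, while its proof ends with $\sum_i(q_i/m_i)^2$. The latter counts one squared increment per BS. McDiarmid's inequality requires one per sample, which gives exactly (2).

(b) The estimator in [1] is printed with $\widehat{\mathcal L}_b(\phi_i)$, although its proof takes the mean of this term to be $\mathcal L_i(\phi_b)$. In (1) and Definition 1 we use the latter order, strategy $b$ on data $i$, as [4] does.

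### B. Comparison with Earlier Proofs

The route of [1], [2] uses two probabilistic arguments: the martingale induction behind McDiarmid's inequality, and a weighted ghost-sample symmetrization. Appendix A uses one induction on an unweighted sample, with one line of convexity in place of the symmetrization. The only result it quotes, beyond the inequalities of Jensen and Markov, is Hoeffding's lemma for a single bounded random variable.

The proof also avoids two gaps in the written arguments.

- A sample occurs in up to $B$ terms of (1). Exchanging it with a copy flips all these terms together, so it does not produce the independent signs of Definition 1. Our proof never exchanges samples.
- The covering steps in [1], [2] do not account for the change in the square-root term between a center and a nearby mixture. We represent each ball by a point where that term is smallest.

## IV. Counterexamples and Sharpness

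**Proposition 1.**

1. *The bound printed in [1] is false, even for one BS, one strategy and five samples.*
2. *With the estimator printed in [1], the bound remains false after its penalty is corrected.*
3. *Fix any $B$, $\mathbf w$, $\boldsymbol\alpha$, positive integers $n_1,\dots,n_B$ and $\kappa\in(0,1)$. If $V$ is replaced by $\kappa V$, then (3) fails in some instance with sample sizes proportional to the $n_i$.*

*Proof.* We use the caching loss of [1] for a single cached tile, $\ell_\phi=\phi\log_{10}\big((1-y)^2\big)$. If $\phi=1/2$ and the demand $y$ is uniform on $\{2,11\}$, this loss is uniform on $\{0,1\}$.

In every example, all BSs have the same distribution and $\Lambda$ is a single point. Hence $v_{b,i}=0$ and $|\Lambda_\epsilon|=1$. For finite $\Phi$ and losses in $[0,1]$, bounding a maximum by a sum of absolute values and applying Cauchy–Schwarz gives

$$
\mathcal R_\Lambda(\Phi)\le|\Phi|\sum_i m_i^{-1/2}. \tag{4}
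$$

*Part 1.* Take $B=1$, $\Phi=\{1/2\}$ and the uniform demand above. Set $m_1=5$, $H=1.1$, $\epsilon=0.01$ and $\delta=e^{-2}$. Then $\mathcal R_\Lambda(\Phi)=0$, and the printed bound reads

$$
\tfrac12\le\widehat\theta+\tfrac{1.1}{5}+0.011=\widehat\theta+0.231 .
$$

This fails whenever at most one of the five losses equals $1$. That event has probability $6/32>e^{-2}$. For $B=1$ the order of the indices is irrelevant. The example also refutes the final display of the proof in [1], and Theorem 1 in the arXiv version of [4].

*Part 2.* Take $B=2$, $y\equiv11$ and $\Phi=\{0,1/2\}$, with $\phi_1=1/2$ and $\phi_2=0$. Let $\mathbf w=(1,0)$, and let both rows of $\boldsymbol\alpha$ be $(0,1)$. Then $\theta_{\mathbf w}=1$, while the printed estimator equals $\widehat{\mathcal L}_1(\phi_2)=0$.

Set $H=2$, $m_1=m_2=m$ and $\epsilon=1/m$. With equal sample sizes, (4) holds for either order of the indices. All remaining terms therefore tend to zero as $m\to\infty$, and for large $m$ the bound fails with probability one.

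*Part 3.* Use the strategy and demand of Part 1 at every BS. Set $m_i=Nn_i$ and $\epsilon=1/N$, and choose $H>1$ with $\kappa H^2<1$. Since $V$ is a positive constant divided by $N$, (4) gives

$$
2\mathcal R_\Lambda(\Phi)+HB\epsilon\le C\sqrt V/2,
$$

with $C$ independent of $N$ and $\delta$. The gap $\theta_{\mathbf w}-\widehat\theta_{\mathbf w,\boldsymbol\alpha}=\sum_iq_i(\frac12-\widehat{\mathcal L}_i)$ has mean zero and variance $V/4$. By the central limit theorem, the lower limit of the failure probability as $N\to\infty$ is at least

$$
\Pr\Big(\xi>C+\sqrt{2\kappa H^2\log(1/\delta)}\Big),
$$

where $\xi$ is standard normal. As $\delta\to0$ this equals $\delta^{\kappa H^2+o(1)}$, which exceeds $\delta$ for small $\delta$. ∎

## V. Conclusion

After two necessary corrections, the DMTFL guarantee follows from one induction per BS and a union bound. The same argument lowers its complexity and covering terms, and the square-root term has the best possible constant. Since the DMTFL training objective contains $\mathcal P$, the corrected penalty also matters in practice: it decays as the inverse square root of the sample sizes, more slowly than the printed one.

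## Appendix A: Proof of Theorem 1

We use Hoeffding's lemma [9]: if a random variable $Y$ takes values in an interval of length $H$, then $\mathbb Ee^{sY}\le\exp(s\,\mathbb EY+s^2H^2/8)$ for all real $s$.

Let

$$
Z_i=\sup_{\phi\in\Phi}\big[\mathcal L_i(\phi)-\widehat{\mathcal L}_i(\phi)\big].
$$

These variables are independent, and $|Z_i|\le H$.

**Lemma 1.** *For $\lambda\ge0$,*

$$
\mathbb Ee^{\lambda Z_i}\le\exp\Big(2\lambda r_i+\frac{\lambda^2H^2}{8m_i}\Big).
$$

*Proof.* Drop the index $i$. View $X_j:\phi\mapsto\ell_\phi(z_j)$ as a random function on $\Phi$, so that $0\le X_j\le H$ and $\mathbb EX_j=\mathcal L$. For a deterministic bounded function $a$ on $\Phi$ and $0\le k\le m$, put

$$
U_k(a)=\mathbb E\sup_\Phi\Big[a+2\sum_{j=k+1}^m\sigma_jX_j\Big].
$$

The map $U_k$ is convex and nondecreasing, and $U_k(a+t)=U_k(a)+t$ for constants $t$. Let

$$
W_k=U_k\Big(\sum_{j\le k}(\mathcal L-X_j)\Big),
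$$

which is a function of $z_1,\dots,z_k$. Then $W_0=2mr$ and $W_m=mZ$.

Fix $z_1,\dots,z_{k-1}$ and set $a=\sum_{j<k}(\mathcal L-X_j)$. Then $W_k=U_k(a+\mathcal L-X_k)$ lies between $U_k(a+\mathcal L)-H$ and $U_k(a+\mathcal L)$. By midpoint convexity and then Jensen's inequality, its mean over $z_k$ satisfies

$$
\begin{aligned}
\mathbb E\,U_k(a+\mathcal L-X_k)
&\le\tfrac12U_k(a+2\mathcal L)+\tfrac12\mathbb E\,U_k(a-2X_k)\\
&\le\tfrac12\mathbb E\,U_k(a+2X_k)+\tfrac12\mathbb E\,U_k(a-2X_k)\\
&=U_{k-1}(a)=W_{k-1}.
\end{aligned}
$$

For $s\ge0$, Hoeffding's lemma now gives

$$
\mathbb E\big[e^{sW_k}\mid z_1,\dots,z_{k-1}\big]\le e^{sW_{k-1}+s^2H^2/8}.
$$

Iterate over $k=m,\dots,1$ and take $s=\lambda/m$. ∎

*Reduction to the $Z_i$.* For all $b$, $i$ and $\phi_b$, we have $\mathcal L_b(\phi_b)\le\widehat{\mathcal L}_i(\phi_b)+v_{b,i}+Z_i$. Averaging with the weights $w_b\alpha_{b,i}$ gives

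$$
\theta_{\mathbf w}\le\widehat\theta_{\mathbf w,\boldsymbol\alpha}+\sum_{b,i}w_b\alpha_{b,i}v_{b,i}+G(\mathbf w),
\qquad G(\mathbf w)=\sum_iq_iZ_i. \tag{5}
$$

*One mixture.* Let $u=\log(|\Lambda_\epsilon|/\delta)$ and $t(\mathbf w)=H\sqrt{uV(\mathbf w,\boldsymbol\alpha)/2}$. For $\mathbf w$ in the closure of $\Lambda$, we have $\sum_iq_ir_i\le\rho$. Independence and Lemma 1 then give $\mathbb Ee^{\lambda G(\mathbf w)}\le\exp(2\lambda\rho+\lambda^2H^2V/8)$. By Markov's inequality with $\lambda=4t(\mathbf w)/(H^2V)$,

$$
\Pr\big(G(\mathbf w)>2\rho+t(\mathbf w)\big)\le e^{-u}=\delta/|\Lambda_\epsilon|. \tag{6}
$$

*All mixtures.* In the closure of each ball of the cover, which is compact, choose a minimizer $\mathbf w^*$ of the continuous, deterministic function $t$. Every $\mathbf w$ in that ball satisfies

$$
t(\mathbf w^*)\le t(\mathbf w),\qquad G(\mathbf w)\le G(\mathbf w^*)+H\|\mathbf w-\mathbf w^*\|_1 .
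$$

The distance here is at most $2\epsilon$, and it is zero if $B=1$. Apply (6) to the $|\Lambda_\epsilon|$ chosen points. By the union bound, with probability at least $1-\delta$,

$$
G(\mathbf w)\le2\rho+t(\mathbf w)+H\min(B,2)\,\epsilon\quad\text{for all }\mathbf w\in\Lambda. \tag{7}
$$

Together, (5) and (7) prove the stronger form of the theorem.

To obtain (3), fix $i$ and choose $\alpha_{b,i}=1$ for every $b$ inside the supremum of Definition 1. The supremum over strategies separates over $b$, so $\mathcal R_{\mathbf w}(\Phi)\ge\sum_bw_br_i=r_i$. Hence $\rho\le\max_ir_i\le\mathcal R_\Lambda(\Phi)$. ∎

## Appendix B: Two Consequences of the Proof

Neither remark is needed for Theorem 1.

**Remark 2** (Learned weights). As in the proof in [1], Theorem 1 fixes $\boldsymbol\alpha$ in advance. However, (5) holds for every $\boldsymbol\alpha$. Applied to the identity matrix and the whole simplex, (7) bounds $\sum_iq_iZ_i$ for all $\mathbf q\in\Delta_B$ at once. Therefore (3) holds simultaneously for all $\boldsymbol\alpha$ if $\Lambda_\epsilon$ is replaced by a minimum $\epsilon$-cover of $\Delta_B$. In particular, when $\Lambda=\Delta_B$, the weights may be learned from the data with no change to (3).

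**Remark 3** (The printed estimator). The transposed estimator of [1] controls the loss under the mixture $\mathbf q$ of (2). Indeed, average the inequality $\mathcal L_i(\phi_i)\le\widehat{\mathcal L}_b(\phi_i)+v_{b,i}+Z_b$ with the weights $w_b\alpha_{b,i}$, and apply (7) to the identity matrix. With probability at least $1-\delta$, for all strategies, all $\boldsymbol\alpha$ and all $\mathbf w\in\Lambda$,

$$
\begin{aligned}
\theta_{\mathbf q}\le{}&\sum_{b,i}w_b\alpha_{b,i}\big[\widehat{\mathcal L}_b(\phi_i)+v_{b,i}\big]+2\sup_{\mathbf w'\in\Lambda}\sum_bw'_br_b\\
&+H\sqrt{\frac12\sum_b\frac{w_b^2}{m_b}\log\frac{|\Lambda_\epsilon|}{\delta}}+HB\epsilon .
\end{aligned}
$$
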